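\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\title{On the Unique and Stable Recovery of Non-Invertible Maps\\ from a Single Pushforward Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a closed manifold of dimension $d\ge2$. We determine when finitely many pushforward measures identify a general map on $M$, which may fold or reduce dimension. The threshold is exactly $d$ derivatives. For a single Baire-generic continuous density $\rho$, every $C^d$ map $f$ is determined by $f_\#\rho$. In particular, a scalar function of $d$ variables is determined by its one-dimensional histogram. For $s<d$, no finite family of densities determines all $C^s$ functions. For Gaussian random densities of regularity $\alpha$, we show that the threshold is $\max\{d,\alpha+(d+1)/2\}$. Above it, recovery is H\"older stable in the Wasserstein distance, with an exponent $1-O(1/s)$ whose loss has the optimal order. As a consequence, a smooth map can be learned from $n$ unpaired inputs and outputs at any polynomial rate slower than $n^{-1/2}$, with no shape constraint. Moreover, $2d+2$ histograms of an unknown scalar observable generically determine both the observable and the dynamics.
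\end{abstract}

\section{Introduction}

Many experiments record the distribution of the inputs to a map and the distribution of its outputs, but not which output came from which input. Population snapshots, unpaired domain translation and unlinked regression all have this form. The maps involved are often far from invertible. A chaotic system may fold its state space, and a sensor may reduce a high-dimensional state to one number.

Existing identifiability results largely avoid this difficulty. Botvinick-Greenhouse and Yang \cite{BY} proved that a \emph{diffeomorphism} of a $d$-manifold is determined by its action on $m>2d+1$ generic densities. Related results for invertible maps use several diverse distributions \cite{SF}, or structural assumptions together with an aligned pair \cite{STNF}. A single distribution suffices under monotonicity or cyclical monotonicity \cite{Brenier,RW,SS}, and folds can be resolved when histories of individual samples are available \cite{MDK}. The conclusion of \cite{BY} lists three open directions: maps that are not diffeomorphisms, stability, and finite samples. This paper addresses all three.

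The proof in \cite{BY} divides one pushforward density by another, so that the Jacobians cancel. For a non-invertible map, each pushforward density is a sum or an integral over a fiber, and nothing cancels. Nor is it enough to exclude symmetries of the densities, because two functions with the same distribution need not differ by a change of variables. We therefore begin with the following question.
\begin{enumerate}
\item[(Q1)] \emph{For which $s$ is there a finite family of densities whose pushforwards determine every $C^s$ map on $M$?}
\end{enumerate}

The hardest case is that of a scalar function. The unknown then depends on $d$ variables, while the data are finitely many functions of one variable, so one might expect that no $s$ works. Theorem~\ref{thm:main} shows that the answer is $s\ge d$. Moreover, whenever some finite family works, one generic continuous density already works.

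The density cannot be too smooth. We show that no finite family of $C^\infty$ densities determines all $C^\infty$ functions. This suggests a quantitative question.
\begin{enumerate}
\item[(Q2)] \emph{How does the required smoothness of the map depend on the smoothness of the density?}
\end{enumerate}

For Gaussian random densities of Mat\'ern type with regularity $\alpha$, Theorem~\ref{thm:random} locates the threshold at $\max\{d,\alpha+(d+1)/2\}$ for every $\alpha>0$. Since identification relies on fine-scale features of the density, one might fear that it is too unstable to survive sampling.
\begin{enumerate}
\item[(Q3)] \emph{Is recovery stable in a weak metric on measures, and how many samples does it need?}
\end{enumerate}

We prove H\"older stability for every $s$ above the threshold. For large $s$, Theorem~\ref{thm:lip} gives
\[
W_1(f_\#\rho,g_\#\rho)\ \le\ \|f-g\|_\infty\ \le\ C\,W_1(f_\#\rho,g_\#\rho)^{1-O(1/s)}
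\]
on bounded subsets of $C^s$. Thus the Wasserstein distance between two histograms is nearly equivalent to the uniform distance between the functions that produced them.

Our positive results compare the metric entropy of a class of maps with the probability that a random density fails to separate one pair. This strategy comes from the prevalence proofs of embedding theorems for finite-dimensional sets \cite{SYC,HK}, and a related union bound appears in a finite model of unsupervised translation \cite{GGKP}. That irregular densities obstruct regular transport maps goes back to \cite{BK,McM}. Here the class is infinite-dimensional, and the comparison is made scale by scale. At resolution $\delta$, a histogram contains about $\delta^{-1}$ independent numbers, while a ball of $C^s$ has entropy about $\delta^{-d/s}$. Reaching the critical value $s=d$ requires a chaining argument that loses no power of $\delta$. Our negative result combines a version of Whitney's counterexample to Sard's theorem \cite{Whitney} with a fixed point argument.

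Section~\ref{sec:prelim} fixes notation and recalls the classical tools. Section~\ref{sec:results} states the main results, and Section~\ref{sec:app} applies them to dynamics and to learning from unpaired samples. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(M)$.

\subsection{Function Spaces}

For integer $s$, $C^s(M)$ is the space of $s$ times continuously differentiable functions. For other $s>0$ it is the H\"older space. Its closed ball of radius $R$ is $B^s_R$. The norm of a pair $p=(f,g)$ is the larger of the two norms. The set $D^k_+(M)$ of strictly positive $C^k$ probability densities carries the $C^k$ topology. It is a Baire space, and a subset is \emph{residual} if it contains a countable intersection of open dense sets. We put $\|\phi\|_{H^a}=\|(1-\Delta)^{a/2}\phi\|_{L^2}$.

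We use three standard facts.
\begin{enumerate}
\item[(F1)] Every subset of a ball of radius $r$ in $C^s(M)$ or $C^s(M)^2$ contains an $\eta$-net for the uniform norm with at most $\exp(C(r/\eta)^{d/s})$ elements \cite{KT}.
\item[(F2)] If $s>1$, then $\|u\|_{C^1}\le C\|u\|_\infty^{1-1/s}\|u\|_{C^s}^{1/s}$.
\item[(F3)] Given $s$, there are linear smoothing operators $S_\ell$, $0<\ell\le1$, such that
\[
\|u-S_\ell u\|_\infty\le C\ell^{t}\|u\|_{C^t},\qquad \|S_\ell u\|_{C^{t'}}\le C\ell^{t-t'}\|u\|_{C^t}\qquad(0\le t\le s,\ t'\ge t).
\]
They are obtained by convolving in charts with a kernel that has enough vanishing moments.
\end{enumerate}

\subsection{Pushforward Measures and Random Densities}

We identify a density with the measure it defines, and write $(f_\#\rho)(E)=\rho(f^{-1}(E))$.

\begin{definition}[Identifying family]
Densities $\rho_1,\dots,\rho_m\in L^1(M)$ \emph{identify} $C^s$ if, for all $f,g\in C^s(M)$,
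\[
f_\#\rho_j=g_\#\rho_j\ \text{ for all } j\quad\Longrightarrow\quad f=g.
\]
\end{definition}

The restriction to scalar functions costs nothing. Let $M'$ be any target manifold of positive dimension. Embedding $M'$ in a Euclidean space and taking coordinates shows that an identifying family determines all maps in $C^s(M,M')$. Composing with an embedded arc gives the converse. Stability estimates pass to vector-valued maps one coordinate at a time.

For $\alpha>0$, set
\[
a=\alpha+\frac d2,\qquad \beta=a-\frac12,\qquad\text{so that}\qquad \beta+1=\alpha+\frac{d+1}2 .
\]
Let $G$ be the Mat\'ern field obtained by applying $(1-\Delta)^{-a/2}$ to white noise. Thus $G$ is a centered Gaussian field with
\begin{equation}\label{eq:var}
\operatorname{Var}\langle G,\phi\rangle=\|\phi\|_{H^{-a}}^2 .
\end{equation}
Almost surely, $G\in C^{\alpha'}$ for all $\alpha'<\alpha$. Its law has full support in $C^k$ for each integer $k<\alpha$, so $\PP(G>0)>0$. We refer to \cite{Bog} for Gaussian measures.

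\begin{definition}[Random density]
We write $\mathsf P_\alpha$ for the law of $G/\int_MG$, conditioned on the event $G>0$.
\end{definition}

By the Cameron--Martin theorem, adding a smooth function to $G$ does not change null sets. Every $\mathsf P_\alpha$-almost sure statement below therefore also holds for the normalization of $w+\tau G$, on the event that it is positive. Here $w$ is any smooth density and $\tau>0$ is as small as we like.

For $u\in L^1(M)$, define
\[
D_u(f,g)=\sup\big\{|\langle u,\psi\circ f-\psi\circ g\rangle|:\ \psi:\R\to\R,\ \operatorname{Lip}\psi\le1\big\}.
\]
For a probability density $\rho$, Kantorovich duality gives $D_\rho(f,g)=W_1(f_\#\rho,g_\#\rho)$.

\subsection{Theorems on Critical Values}

\begin{theorem}[Morse--Sard \cite{Sard}]\label{thm:sard}
The critical values of a function in $C^d(M)$ form a Lebesgue null set.
\end{theorem}

We also need the following special case of the quantitative Sard theorem.

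\begin{theorem}[Yomdin \cite{Yomdin}]\label{thm:yomdin}
Let $s>d$, $f\in B^s_R$ and $0<\eta\le1$. Then $f(\{|\nabla f|\le\eta\})$ can be covered by $C\eta^{-d/s}$ intervals of length $\eta$, where $C=C(M,s,R)$.
\end{theorem}

\section{Main Results}\label{sec:results}

\paragraph{Unique Recovery.} Our first result answers (Q1) completely.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] The single densities that identify $C^d$ form a residual subset of $D^0_+(M)$. More generally, if $s\ge d$ and $s>k+(d+1)/2$, the densities that identify $C^s$ form a residual subset of $D^k_+(M)$.
\item[(ii)] For any densities $\rho_1,\dots,\rho_m\in L^1(M)$, there are distinct $f,g\in\bigcap_{s<d}C^s(M)$ with $f_\#\rho_j=g_\#\rho_j$ for all $j$.
\end{enumerate}
Hence some finite family of densities identifies $C^s$ if and only if $s\ge d$.
\end{theorem}

For $d\ge4$, part (i) applies with $s=d$ in the space $D^1_+(M)$ used in \cite{BY}. Absolute continuity is essential in (ii). A measure with masses $2\cdot3^{-j}$ on a dense sequence of points trivially identifies all continuous functions, because distinct sets of atoms have distinct masses.

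\paragraph{Regularity of the Density.} The next theorem answers (Q2). It also gives stability throughout the interior of the uniqueness range.

\begin{theorem}\label{thm:random}
Let $\alpha>0$ and $s_\alpha=\max\{d,\alpha+(d+1)/2\}$. For $\mathsf P_\alpha$-almost every $\rho$, the following hold.
\begin{enumerate}
\item[(i)] If $s>s_\alpha$, there is $\theta=\theta(d,\alpha,s)\in(0,1)$ such that, for every $R$ and some $C=C(\rho,s,R)$,
\begin{equation}\label{eq:stab}
\|f-g\|_\infty\le C\,W_1(f_\#\rho,g_\#\rho)^\theta,\qquad f,g\in B^s_R .
\end{equation}
\item[(ii)] If $\alpha<(d-1)/2$, then $\rho$ also identifies the endpoint class $C^d$.
\item[(iii)] If $s<s_\alpha$, then $\rho$ does not identify $C^s$.
\end{enumerate}
\end{theorem}

The exceptional set of densities does not depend on $f$ or $g$, and no nondegeneracy is asked of these functions. Densities of any finite smoothness can therefore identify $C^\infty$. Infinitely smooth densities cannot.

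\begin{proposition}\label{prop:smooth}
No finite family of $C^\infty$ densities identifies $C^\infty$.
\end{proposition}

Smooth families are dense. So ``residual'' in Theorem~\ref{thm:main} cannot be improved to ``open and dense'', however many densities are used. This differs from the diffeomorphism case \cite{BY}.

\paragraph{Nearly Lipschitz Stability.} For smoother maps, the exponent in \eqref{eq:stab} tends to one.

\begin{theorem}\label{thm:lip}
\leavevmode
\begin{enumerate}
\item[(i)] Let $s_0=(d+1)(d+1+\alpha)$. For $\mathsf P_\alpha$-almost every $\rho$, every integer $s>s_0$ and every $R$, estimate \eqref{eq:stab} holds with $\theta=1-s_0/s$.
\item[(ii)] Let $s\ge d$, and let $\rho_1,\dots,\rho_m$ be any probability densities. If
\[
\|f-g\|_\infty\le C\Big(\sum_jW_1(f_\#\rho_j,g_\#\rho_j)\Big)^\theta\qquad\text{for all } f,g\in B^s_1,
\]
then $\theta\le1-d/s$.
\end{enumerate}
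\end{theorem}

A loss of order $1/s$ is thus unavoidable. At $s=d$, uniqueness holds but H\"older stability is impossible.

\section{Applications to Learning from Distributions}\label{sec:app}

\subsection{Dynamics from Snapshots and Histograms}

Recall the delay map $\Psi^{(k)}_{(y,h)}=(y,y\circ h,\dots,y\circ h^{k-1})$ of an observable $y$ and a map $h:M\to M$. By Takens' theorem \cite{Takens}, it is injective for $k=2d+1$ and a generic pair consisting of an observable and a diffeomorphism.

\begin{corollary}\label{cor:dyn}
Let $s\ge d$ be an integer, and suppose that $\rho$ identifies $C^s$. All maps and vector fields below are of class $C^s$.
\begin{enumerate}
\item[(i)] The snapshots $\rho$ and $h_\#\rho$ determine $h:M\to M$, whether or not $h$ is invertible.
\item[(ii)] Suppose that $\Psi^{(k)}_{(y,h)}$ is injective. If $(y\circ h^j)_\#\rho=(\tilde y\circ\tilde h^j)_\#\rho$ for $0\le j\le k$, then $\tilde y=y$ and $\tilde h=h$.
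\item[(iii)] Let $\partial_t\rho_t+\operatorname{div}(\rho_tv)=0$ with $\rho_0=\rho$. If $t_1/t_2$ is irrational, then $\rho_0,\rho_{t_1},\rho_{t_2}$ determine the autonomous field $v$.
\end{enumerate}
\end{corollary}

By (i), the Perron--Frobenius operator of a nonsingular $C^s$ map is determined by its value on one density. Part (ii) is a delay embedding theorem without trajectories: the sensor is unknown, and readings taken at different times are never linked.

\subsection{Regression from Unpaired Samples}

Let $X_1,\dots,X_n$ be independent samples from $\rho$, and let $Y_1,\dots,Y_n$ be independent samples from $f_\#\rho$. The two lists may be independent of each other, or the second may be a random shuffle of the values $f(X_i)$. Denote their empirical measures by $\hat\rho_n$ and $\hat\mu_n$. Let $\hat f_n$ be a measurable choice of a function that minimizes
\[
g\longmapsto W_1(g_\#\hat\rho_n,\hat\mu_n)
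\]
over $B^s_R$, up to an error $n^{-1/2}$. This estimator uses neither $\rho$ nor $\alpha$.

\begin{corollary}\label{cor:stat}
If $s>d$ and $\rho$ satisfies \eqref{eq:stab}, then
\[
\sup_{f\in B^s_R}\mathbb E\|\hat f_n-f\|_\infty\le Cn^{-\theta/2}.
\]
In particular, for $\mathsf P_\alpha$-almost every $\rho$, the rate is polynomial for every $s>s_\alpha$, and it is $O(n^{-1/2+s_0/(2s)})$ for integers $s>s_0$.
\end{corollary}

For a vector-valued map, the same rate needs only separate samples of each output coordinate.

\section{Proof of Results}\label{sec:proofs}

\subsection{Proofs of Uniqueness and Stability}

We begin with two lemmas that are common to all the positive results.

\begin{lemma}\label{lem:ball}
Let $\varphi_1,\dots,\varphi_N\in L^2(M)$ and $\sigma>0$. Suppose that nonzero $b_1,\dots,b_N\in H^a$ satisfy
\[
\langle b_i,\varphi_j\rangle=0\quad(i<j),\qquad \langle b_j,\varphi_j\rangle\ge\sigma\|b_j\|_{H^a}.
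\]
Then $X=(\langle G,\varphi_j\rangle)_{j\le N}$ satisfies $\PP(|X|\le t\sqrt N)\le(2t/\sigma)^N$ for all $t>0$.
\end{lemma}

\begin{proof}
Testing against $b_i$ shows that the $H^{-a}$ distance from $\varphi_i$ to the span of $\{\varphi_j:j>i\}$ is at least $\sigma$. By \eqref{eq:var}, the covariance of $X$ has determinant at least $\sigma^{2N}$. The density of $X$ is therefore at most $(2\pi)^{-N/2}\sigma^{-N}$. The ball of radius $t\sqrt N$ has volume at most $(2\pi e)^{N/2}t^N$, and $\sqrt e<2$.
\end{proof}

Let $\eps=\|f-g\|_\infty>0$. Call $(f,g)$ \emph{normalized} if there is a geodesic segment of length at most $\operatorname{diam}M$ on which $f-g\ge\eps/2$, and whose image under $f$ has length at least $\eps/4$.

\begin{lemma}\label{lem:normal}
Either $D_\rho(f,g)\ge\eps/2$ for every probability density $\rho$, or one of the pairs $(f,g)$, $(g,f)$, $(-f,-g)$, $(-g,-f)$ is normalized.
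\end{lemma}

\begin{proof}
After a swap, assume that $\max(f-g)=\eps$. If $f-g>\eps/2$ everywhere, test with $\psi(y)=y$. Otherwise, follow a minimizing geodesic from a maximum point of $f-g$ towards a minimum point, and stop when $f-g$ first equals $\eps/2$. Along this segment, $f$ or $g$ changes by at least $\eps/4$. In the second case, pass to $(-g,-f)$.
\end{proof}

The four pairs have the same value of $D_u$. It thus suffices to bound $D_G$ from below on normalized pairs.

We first find a window of regular values. Call $(f,g)$ \emph{$A$-regular} if there is $x_0\in M$ such that, with $y_0=f(x_0)$,
\[
|g(x_0)-y_0|\ge\frac1A,\qquad\text{and}\qquad |\nabla F|\ge\frac1A\ \text{ on }\Big\{|F-y_0|\le\frac1A\Big\}\ \text{ for } F\in\{f,g\}.
\]

\begin{lemma}\label{lem:regular}
A normalized pair in $C^d(M)^2$ is $A$-regular for all large $A$. If it lies in $(B^s_R)^2$ with $s>d$, it is $A$-regular for all $A\ge C\eps^{-s/(s-d)}$, where $C=C(M,s,R)$.
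\end{lemma}

\begin{proof}
Let $J$ be the image of the segment under $f$. By Theorem~\ref{thm:sard}, some $y_0\in J$ is a regular value of both functions. Choose $x_0$ on the segment with $f(x_0)=y_0$. The first claim follows by compactness.

For the second, apply Theorem~\ref{thm:yomdin} with $\eta=1/A$. The closed $\eta$-neighborhood of $f(\{|\nabla f|\le\eta\})\cup g(\{|\nabla g|\le\eta\})$ has measure $O(\eta^{1-d/s})$. In the stated range of $A$, this is less than $\eps/4$, and also $\eta\le\eps/2$. Choose $y_0\in J$ outside that neighborhood.
\end{proof}

The next proposition is the core of the paper.

\begin{proposition}\label{prop:key}
Let $s\ge d$ and $s>\beta+1$. There are $c_0=c_0(d,\alpha,s)\ge1$ and $A_0=A_0(M,\alpha,s,R)$ with the following property. Let $A\ge A_0$, let $p_*=(f_*,g_*)\in(B^s_R)^2$ be $A$-regular, and set
\[
\K=\big\{p\in(B^s_R)^2:\ \|p-p_*\|_\infty\le A^{-c_0},\ \|p-p_*\|_{C^s}\le r\big\}.
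\]
Suppose that
\begin{equation}\label{eq:cond}
0<\delta\le A^{-c_0},\qquad r^{d/s}\delta^{1-d/s}\le A^{-c_0}.
\end{equation}
Then
\[
\PP\Big(\inf_{p\in\K}D_G(p)<\delta^{\beta+2}\ \text{ and }\ \|G\|_{L^2}\le\log\tfrac1\delta\Big)\le\exp(-\delta^{-1/2}).
\]
\end{proposition}

\begin{proof}
In this proof, $x\lesssim y$ means $x\le A^cy$ for some $c=c(d,\alpha,s)$ and all $A\ge A_0$. Constants that depend on $M$ and $R$ are absorbed by enlarging $A_0$. The exponent $c_0$ is chosen last. Fix $\kappa\in(0,1)$ and an integer $L$ with
\[
(1-\kappa)s>\beta+1,\qquad \kappa L\ge a,
\]
and put $\ell=\delta^{1-\kappa}$.

\emph{Step 1: level sets.} Choose $R'=CR\ge R$ so that $S_\ell B^s_R\subset B^s_{R'}$ for all $\ell$. Let
\[
\U_f=\{F\in B^s_{R'}:\|F-f_*\|_\infty\le A^{-c'}\},
\]
and define $\U_g$ in the same way from $g_*$. Both sets are convex. We claim that, for large $c'$, there are an open interval $Y$ with $|Y|\gtrsim1$ and a smooth function $\chi:M\to[0,1]$ with $\|\chi\|_{C^L}\lesssim1$ such that:
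\begin{enumerate}
\item[(a)] for $F\in\U_f\cup\U_g$, we have $|\nabla F|\ge1/(2A)$ on $F^{-1}(Y)$, and $F_\#\vol$ has density $\lesssim1$ on $Y$;
\item[(b)] for $F\in\U_f$, the measure $F_\#(\chi\,\vol)$ has density $\gtrsim1$ on $Y$;
\item[(c)] for $F\in\U_g$, the function $\chi$ vanishes on $F^{-1}(Y)$.
\end{enumerate}

Since $s>1$, we can choose $\varrho=A^{-c}\le A^{-2}$ so that the first partial derivatives of functions in $B^s_{R'}$ oscillate by at most $A^{-2}$ on coordinate cubes of side $\varrho$. Let $Y=(y_0-\varrho^2,y_0+\varrho^2)$. By (F2), for large $c'$ each $F$ is within $\varrho^2$ of $f_*$ or $g_*$ in $C^1$. This gives the gradient bound in (a). On each cube of side $\varrho$ that meets $F^{-1}(Y)$, some partial derivative of $F$ has modulus at least $1/(CA)$ throughout. Fubini's theorem, summed over $O(\varrho^{-d})$ cubes, gives the density bound in (a).

Let $\chi$ be supported in the cube of side $\varrho$ centered at $x_0$, and equal to $1$ on the concentric cube of side $\varrho/2$. Then (c) follows from $|g_*(x_0)-y_0|\ge1/A$. For (b), take a coordinate direction in which the derivative of $f_*$ at $x_0$ has modulus at least $1/(CA)$. Consider the segments in that direction that have length $\varrho/4$ and midpoint within $\varrho^2$ of $x_0$. On each of them, $F$ is monotone, its slope has modulus between $1/(2CA)$ and $C$, and its midpoint value is $y_0+O(\varrho^2)$. So $F$ covers $Y$ on each segment, and (b) follows from Fubini's theorem.

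For large $c_0$, (F3) shows that every $(f,g)\in\K$ has $f,S_\ell f\in\U_f$ and $g,S_\ell g\in\U_g$.

\emph{Step 2: test functions.} Fix $\Psi\in C_c^\infty(0,1)$ such that $\psi=\Psi^{(L)}$ has unit $L^2$ norm. Let $N=\lfloor|Y|/\delta\rfloor$, so that $N\gtrsim\delta^{-1}$. Choose $y_1,\dots,y_N$ so that the functions
\[
\psi_j(y)=\delta^{-1/2}\psi\big((y-y_j)/\delta\big)
\]
are supported in disjoint subintervals of $Y$ of length $\delta$. For a unit vector $z\in\R^N$, write $\psi_z=\sum_jz_j\psi_j$. For $p=(f,g)\in\K$, define $X(p)\in\R^N$ by
\[
X_j(p)=\langle G,\varphi_j\rangle,\qquad \varphi_j=\psi_j\circ S_\ell f-\psi_j\circ S_\ell g .
\]

Set $b_j=\chi\cdot(\psi_j\circ S_\ell f)$. By (c) and the disjointness of supports, $\langle b_i,\varphi_j\rangle=0$ for $i\ne j$. By (b), $\langle b_j,\varphi_j\rangle\gtrsim1$. Since $\|\nabla S_\ell f\|_{C^k}\lesssim\ell^{-k}\le\delta^{-k}$, the derivatives of $b_j$ of order $k\le L$ are $\lesssim\delta^{-1/2-k}$. By (a), they are supported on a set of volume $\lesssim\delta$. Interpolating between $L^2$ and $H^L$ gives $\|b_j\|_{H^a}\lesssim\delta^{-a}$. Lemma~\ref{lem:ball} now yields
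\begin{equation}\label{eq:smallball}
\PP\big(|X(p)|\le t\sqrt N\big)\le(2t/\sigma_0)^N,\qquad \sigma_0=A^{-c}\delta^a .
\end{equation}

\emph{Step 3: increments.} Let $F_0,F_1$ both lie in $\U_f$, or both in $\U_g$. Put $U=F_1-F_0$ and $F_t=F_0+tU$. Then
\[
\psi_z\circ F_1-\psi_z\circ F_0=\int_0^1U\,\psi_z'(F_t)\,dt .
\]
By convexity, (a) applies to each $F_t$, so
\begin{equation}\label{eq:L2}
\|\psi_z\circ F_1-\psi_z\circ F_0\|_{L^2}\lesssim\|U\|_\infty/\delta .
\end{equation}
Now suppose that $F_i=S_\ell f_i$ with $f_i\in B^s_R$, and let $\eta=\|f_1-f_0\|_\infty$. We claim that
\begin{equation}\label{eq:Hminus}
\|\psi_z\circ F_1-\psi_z\circ F_0\|_{H^{-a}}\lesssim\delta^{a}\,\eta/\delta .
\end{equation}

Write $\psi_z'=\delta^{L-1}\Phi_z^{(L)}$, where $\Phi_z(y)=\sum_jz_j\delta^{-1/2}\Psi'((y-y_j)/\delta)$. By (a), $\|\Phi_z\circ F_t\|_{L^2}\lesssim1$. On $F_t^{-1}(Y)$, the vector field $V=\nabla F_t/|\nabla F_t|^2$ satisfies $VF_t=1$. Hence $\Phi_z^{(L)}\circ F_t=V^L(\Phi_z\circ F_t)$. By (a) and (F3), $|\nabla^kV|\lesssim\ell^{-k}$ and $|\nabla^kU|\lesssim\eta\ell^{-k}$ there, for $k\le L$. The function $\Phi_z\circ F_t$ has compact support in $F_t^{-1}(Y)$. For smooth $\phi$, integrating by parts $L$ times therefore gives
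\begin{equation}\label{eq:parts}
|\langle\phi,U\psi_z'(F_t)\rangle|\lesssim\eta\,\delta^{L-1}\sum_{k=0}^L\ell^{k-L}\|\phi\|_{H^k}
=\frac\eta\delta\sum_{k=0}^L\delta^{k+\kappa(L-k)}\|\phi\|_{H^k}.
\end{equation}

Let $\|\phi\|_{H^a}=1$, and split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ at the value $1/\delta$ in the spectrum of $(1-\Delta)^{1/2}$. Since $\|\phi_{\rm hi}\|_{L^2}\le\delta^a$, estimate \eqref{eq:L2} handles $\phi_{\rm hi}$. For $\phi_{\rm lo}$, use \eqref{eq:parts} and $\|\phi_{\rm lo}\|_{H^k}\le\delta^{-(k-a)_+}$. The $k$th summand is at most $\delta^{\min(k,a)+\kappa(L-k)}$. This exponent is clearly at least $a$ when $k\ge a$, and it is at least $\kappa L\ge a$ when $k<a$. This proves \eqref{eq:Hminus}.

By \eqref{eq:var}, the covariance of $X(p)-X(p')$ is at most $(\sigma_1\|p-p'\|_\infty/\delta)^2$ times the identity, where $\sigma_1=A^c\delta^a$. Gaussian concentration gives
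\begin{equation}\label{eq:conc}
\PP\Big(|X(p)-X(p')|>\frac{\sigma_1\|p-p'\|_\infty}{\delta}\big(\sqrt N+t\big)\Big)\le e^{-t^2/2}.
\end{equation}

\emph{Step 4: chaining.} Let $\gamma=\sigma_0/(60\sigma_1)$. Note that $\gamma\gtrsim1$ does not depend on $\delta$. For $j\ge0$, let $\K_j\subset\K$ be a $(2^{-j}\gamma\delta)$-net given by (F1). Since $d/s\le1$, condition \eqref{eq:cond} with $c_0$ large implies
\[
\log|\K_j|\le C\,2^j\big(r/(\gamma\delta)\big)^{d/s}\le2^jN/4 .
\]
Link each point of $\K_{j+1}$ to a nearest point of $\K_j$, and apply \eqref{eq:conc} to each such link with $t=2^{1+j/2}\sqrt N$. Apply \eqref{eq:smallball} to each point of $\K_0$ with $t=10\gamma\sigma_1=\sigma_0/6$. For large $c_0$, the exceptional events have total probability at most
\[
e^{N/4}3^{-N}+\sum_{j\ge0}\exp\big(2^{j-1}N-2^{j+1}N\big)\le\exp(-\delta^{-1/2}).
\]
Outside these events, following the links back to $\K_0$ shows that every $p\in\bigcup_j\K_j$ satisfies
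\[
|X(p)|\ge\gamma\sigma_1\sqrt N\Big(10-\sum_{j\ge0}2^{-j}(1+2^{1+j/2})\Big)\ge\gamma\sigma_1\sqrt N\gtrsim\delta^\beta .
\]
Since $X$ is continuous in the uniform norm, the same bound holds on all of $\K$.

\emph{Step 5: removing the smoothing.} For $(f,g)\in\K$, take $z=X(f,g)/|X(f,g)|$. By \eqref{eq:L2} and (F3),
\[
\langle G,\psi_z\circ f-\psi_z\circ g\rangle\ge A^{-c}\delta^\beta-A^c\|G\|_{L^2}\,\delta^{(1-\kappa)s-1}.
\]
Recall that $(1-\kappa)s-1>\beta$. If $\|G\|_{L^2}\le\log(1/\delta)$ and $c_0$ is large, the second term is at most half of the first. Finally, $\operatorname{Lip}\psi_z\le C\delta^{-3/2}$, so $D_G(f,g)\gtrsim\delta^{\beta+3/2}$. For large $c_0$, this gives $D_G(f,g)\ge\delta^{\beta+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(i) and (ii)]
(i) It suffices to treat rational $s>s_\alpha$ and integer $R$. Take $r=2R$ and $\delta=A^{-c_1}$. Because $s>d$, we can choose $c_1\ge4c_0$ so that \eqref{eq:cond} holds for all large $A$. By (F1), the $A$-regular pairs in $(B^s_R)^2$ contain an $A^{-c_0}$-net with at most $\exp(CA^{c_0})$ points. Apply Proposition~\ref{prop:key} at each of these points. The total failure probability is at most $\exp(CA^{c_0}-A^{2c_0})$, which is summable over dyadic $A$.

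By the Borel--Cantelli lemma, almost surely, for all large dyadic $A$, every $A$-regular pair in $(B^s_R)^2$ has $D_G\ge A^{-c_1(\beta+2)}$. Given a normalized pair, take the smallest such $A$ allowed by Lemma~\ref{lem:regular}. Since $\eps\le2R$, we obtain
\[
D_G(f,g)\ge c\,\eps^{1/\theta},\qquad \frac1\theta=\frac{c_1(\beta+2)s}{s-d},
\]
where $c>0$ depends on $G$ but not on the pair. Lemma~\ref{lem:normal} and conditioning on $G>0$ give \eqref{eq:stab}.

(ii) Now $s=d>\beta+1$. Fix integers $R$ and $A\ge A_0$, and take $r=A^{-c_0}$. Then \eqref{eq:cond} holds for \emph{every} small $\delta$. Letting $\delta\to0$ shows that $\inf_\K D_G>0$ almost surely, for each set $\K$ in Proposition~\ref{prop:key}. The space $C^d(M)^2$ is separable, so countably many such sets cover the $A$-regular pairs in $(B^d_R)^2$. By Lemma~\ref{lem:regular}, their union over $A$ and $R$ covers all normalized pairs. Lemma~\ref{lem:normal} completes the proof.
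\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $\alpha>k$ with $s>\alpha+(d+1)/2$. The preceding proof covers the normalized pairs in $C^s(M)^2$ by countably many uniformly bounded sets $\K$, each of which has $\inf_\K D_G>0$ almost surely. For $s>d$, one takes the normalized pairs in $(B^s_R)^2$ with $\eps\ge1/R$.

Let $O_\K=\{\rho\in D^k_+(M):\inf_\K D_\rho>0\}$. This set is open, because
\[
|D_\rho(f,g)-D_{\rho'}(f,g)|\le\|f-g\|_\infty\|\rho-\rho'\|_{L^1}.
\]
It is dense, because $\mathsf P_\alpha(O_\K)=1$ and $\mathsf P_\alpha$ has full support in $D^k_+(M)$. By Lemma~\ref{lem:normal}, every density in $\bigcap_\K O_\K$ identifies $C^s$. The case $k=0$, $s=d$ is included, since $d\ge2$.
\end{proof}

For the nearly Lipschitz estimate, we use test functions that do not require regular values.

\begin{lemma}\label{lem:ramp}
Let $s\ge2$ be an integer and let $\nu=d+1+\alpha$. For every normalized pair in $(B^s_R)^2$, every integer $N\ge1$ and every $t>0$,
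\[
\PP\big(D_G(f,g)\le t\big)\le\big(C\,t\,N^\nu\eps^{-1-\nu/(s-1)}\big)^N,\qquad C=C(M,\alpha,s,R).
\]
\end{lemma}

\begin{proof}
By the mean value theorem on the segment, there is a point at which $f-g\ge\eps/2$ and $|\nabla f|\ge c\eps$. Work in a chart from a fixed finite atlas, and let $B$ be the ball of radius $\ell=c\eps^{1/(s-1)}$ about this point. By (F2), $|\nabla(f-g)|\le C\eps^{1-1/s}$. So $f-g\ge\eps/4$ on $B$ if $c$ is small.

Let $\mu=\sup_B|\nabla f|\ge c\eps$. The interpolation inequality, rescaled to $B$, gives
\[
\ell\sup_B|\nabla^2f|\le C(\mu+\ell^{s-1}R)\le C\mu .
\]
Hence there are a unit vector $\omega$ and a ball $B(x',c\ell)\subset B$ on which $\partial_\omega f\ge\mu/2$.

Choose $\varrho=c'\ell/N$ so that the balls $B_j=B(x_j,\varrho)$, with $x_j=x'+8j\varrho\omega$ and $1\le j\le N$, lie in that ball. Then $f(x_{j+1})-f(x_j)\ge4\mu\varrho$, and $|f-f(x_j)|\le\mu\varrho$ on $B_j$. Put
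\[
y_j=f(x_j)-2\mu\varrho,\qquad \varphi_j=(f-y_j)_+-(g-y_j)_+ .
\]
On $B_i$ with $i<j$, we have $g<f<y_j$, so $\varphi_j=0$. On $B_j$, we have $\varphi_j=\min\{f-y_j,f-g\}\ge c\eps\varrho$.

Let $b_j\ge0$ be a fixed bump function rescaled to $B_j$. Then $\int b_j\ge c\varrho^d$ and $\|b_j\|_{H^a}\le C\varrho^{d/2-a}=C\varrho^{-\alpha}$. So Lemma~\ref{lem:ball} applies with $\sigma=c\eps\varrho^\nu$. Since $|\langle G,\varphi_j\rangle|\le D_G(f,g)$ for every $j$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(i)]
Fix integers $s$ and $R$, and let $\theta=1-(d+1)\nu/s$. For small dyadic $\eta$, consider the normalized pairs in $(B^s_R)^2$ with $\eps\ge\eta^\theta$. By (F1), they contain an $\eta$-net with at most $e^N$ points, where $N=\lceil C\eta^{-d/s}\rceil$. For each such pair,
\[
\eta N^\nu\eps^{-1-\nu/(s-1)}\le C\eta^\zeta,\qquad
\zeta=1-\frac{\nu d}s-\theta-\frac{\theta\nu}{s-1}=\nu\Big(\frac1s-\frac\theta{s-1}\Big).
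\]
Here $\zeta>0$, because $\theta<1-1/s$.

Apply Lemma~\ref{lem:ramp} with $t=\eta\log(1/\eta)$. For small $\eta$, the probability that some point of the net has $D_G\le t$ is at most $e^Ne^{-2N}$. This is summable over dyadic $\eta$. Passing from a pair to a nearest point of the net changes $D_G$ by at most $2\eta\|G\|_{L^1}$. Thus, almost surely and for all small dyadic $\eta$, every normalized pair with $\eps\ge\eta^\theta$ has $D_G\ge\eta$. Together with Lemma~\ref{lem:normal} and $\eps\le2R$, this proves \eqref{eq:stab}.
\end{proof}

\subsection{Proofs of Non-Uniqueness}

With fewer than $d$ derivatives, the distribution of a function can be prescribed quite freely on a set of nearly full measure. The following construction is a variant of Whitney's \cite{Whitney}. We write $\mathcal L$ for Lebesgue measure on $[0,1]$.

\begin{lemma}\label{lem:whitney}
There are a compact set $\Gamma\subset(0,1)^d$ of measure at least $9/10$, a continuous surjection $\pi:\Gamma\to[0,1]$ that pushes the uniform distribution on $\Gamma$ to $\mathcal L$, and a linear operator $E$ on Lipschitz functions $q:[0,1]\to\R$, such that:
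\begin{enumerate}
\item[(i)] $Eq$ is supported in $(0,1)^d$ and belongs to $C^s(\R^d)$ for every $s<d$;
\item[(ii)] $Eq=q\circ\pi$ on $\Gamma$;
\item[(iii)] $Eq$ takes values in the convex hull of $\{0\}\cup q([0,1])$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unit cube is the only \emph{cell} of generation $0$. The \emph{core} of a cell of generation $k$ is the concentric closed cube whose side is smaller by the factor $1-c(k+1)^{-2}$. Each core is divided into $2^d$ congruent cubes, which are the cells of generation $k+1$. Let $\Gamma$ be the set of points that lie in a core of every generation. For small $c$, its measure is at least $9/10$.

Assign the interval $[0,1]$ to the unit cube. Divide the interval of each cell into $2^d$ equal parts and assign them to its children. Let $t_Q$ be the left endpoint of the interval of the cell $Q$, and let $\pi(x)$ be the limit of $t_Q$ over the cells that contain $x$. Each cell of generation $k$ carries the fraction $2^{-dk}$ of $\Gamma$ and has an interval of length $2^{-dk}$. So $\pi$ has the stated properties.

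Let $\chi_Q$ be a smooth cutoff with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on its core. In generation $k$, we can arrange that $\|\chi_Q\|_{C^s}\le C_s(2^k(k+1)^2)^s$. Writing $\hat Q$ for the parent of $Q$, define
\[
Eq=q(0)\chi_{[0,1]^d}+\sum_{k\ge1}\ \sum_{Q\text{ of generation }k}\big(q(t_Q)-q(t_{\hat Q})\big)\chi_Q .
\]
The supports within one generation are disjoint. So the $k$th term has $C^s$ norm at most $C_s\operatorname{Lip}(q)\,2^{(s-d)k}(k+1)^{2s}$, which is summable for $s<d$. This proves (i). By induction, the $k$th partial sum equals $q(t_Q)$ on the core of each cell $Q$ of generation $k$, and it is everywhere a convex combination of $0$ and values of $q$. This proves (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By linearity, we may assume that $\rho_1,\dots,\rho_m$ are linearly independent in $L^1$. The vectors $(\rho_1(x),\dots,\rho_m(x))$, taken at common Lebesgue points $x$, then span $\R^m$. So there are distinct Lebesgue points $x_1,\dots,x_m$ and a basis $u_1,\dots,u_m$ of the span of the densities with $u_i(x_j)=\delta_{ij}$.

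In normal coordinates, let $Q_i$ be the cube of side $\varrho$ centered at $x_i$, and let $\Omega=\bigcup_iQ_i$. Rescaling Lemma~\ref{lem:whitney} to $Q_i$ gives $\Gamma_i$, $\pi_i$ and $E_i$. Let $\lambda_i$ be the uniform distribution on $\Gamma_i$ in these coordinates, and define signed measures $e_i$ by
\[
\varrho^{-d}u_i\,\vol|_\Omega=\lambda_i+e_i .
\]
As $\varrho\to0$, the total variation of the difference between the left side and the uniform distribution on $Q_i$ tends to zero. That distribution differs from $\lambda_i$ by at most $1/5$ in total variation norm. Fix $\varrho$ so small that the cubes are disjoint and $\|e_i\|\le1/2$ for all $i$. Let $e_i=e_i^+-e_i^-$ be the Jordan decomposition.

Let $\mathcal T$ be the set of probability measures $\tau$ on $[0,1]$ with $\tau\ge\frac12\mathcal L$. It is convex and weakly compact. The quantile function $q_\tau$ of $\tau\in\mathcal T$ is $2$-Lipschitz, with $q_\tau(0)=0$ and $q_\tau(1)=1$. Weak convergence in $\mathcal T$ implies almost everywhere convergence of quantile functions, and hence uniform convergence. Given $(\tau_i,\tau_i')_{i\le m}\in\mathcal T^{2m}$, put
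\[
f=\sum_iE_iq_{\tau_i},\qquad g=\sum_iE_i\big[q_{\tau_i'}(1-\cdot)\big].
\]
These functions lie in $C^s$ for all $s<d$, take values in $[0,1]$, and vanish outside $\Omega$. They satisfy $f_\#\lambda_i=\tau_i$ and $g_\#\lambda_i=\tau_i'$. They are distinct, since $f=0$ and $g=1$ at any point of $\Gamma_1$ where $\pi_1=0$. By Lemma~\ref{lem:whitney}(iii) and linearity, they depend continuously on $(\tau_i,\tau_i')_i$ in the uniform norm.

Consider the map
\begin{align*}
\tau_i&\longmapsto(1-\|e_i\|)\mathcal L+f_\#e_i^-+g_\#e_i^+,\\
\tau_i'&\longmapsto(1-\|e_i\|)\mathcal L+g_\#e_i^-+f_\#e_i^+ .
\end{align*}
The right sides are probability measures that dominate $\frac12\mathcal L$. So this is a weakly continuous map of $\mathcal T^{2m}$ into itself. By the Schauder--Tychonoff theorem, it has a fixed point. At the fixed point,
\[
f_\#(\lambda_i+e_i)=(1-\|e_i\|)\mathcal L+f_\#e_i^++g_\#e_i^+=g_\#(\lambda_i+e_i).
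\]
Since $f=g$ outside $\Omega$, we conclude that $f_\#u_i=g_\#u_i$ for all $i$. Hence $f_\#\rho_j=g_\#\rho_j$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(ii)]
Take $f,g$ from Theorem~\ref{thm:main}(ii), and fix $t<d$. By (F3), the functions $c\ell^{s-t}S_\ell f$ and $c\ell^{s-t}S_\ell g$ lie in $B^s_1$ for some $c>0$. For small $\ell$, their uniform distance is at least $c'\ell^{s-t}$. They are within $C\ell^s$ of $c\ell^{s-t}f$ and $c\ell^{s-t}g$, which have equal pushforwards. So the Wasserstein distances are at most $C\ell^s$. Letting $\ell\to0$ gives $\theta\le1-t/s$, and we let $t\to d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(iii)]
The case $s<d$ follows from Theorem~\ref{thm:main}(ii). It remains to treat $s<\beta+1$.

Let $F$ be a fixed smooth function, and let $Y$ be an open interval of regular values. We claim that the density $P$ of $F_\#G$ on $Y$ almost surely belongs to $C^{\beta'}_{\rm loc}(Y)$ for all $\beta'<\beta$. Integration over the fibers of $F$ is bounded from $H^k(M)$ to $H^k_{\rm loc}(Y)$ for integers $k\ge0$, and so for $k=a$ by interpolation. By duality and \eqref{eq:var},
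\[
\operatorname{Var}\int\chi P\psi\,dy\le C\|\psi\|^2_{H^{-a}(\R)}
\]
for each fixed $\chi\in C_c^\infty(Y)$. Let $k$ be the largest integer strictly below $\beta$, and let $k<\beta'<\beta=a-\frac12$. Then $\chi P$ has $k$ derivatives in mean square, and
\[
\mathbb E\big|(\chi P)^{(k)}(y)-(\chi P)^{(k)}(y')\big|^2\le C\int_\R\frac{|\xi|^{2k}|e^{i\xi y}-e^{i\xi y'}|^2}{(1+\xi^2)^a}\,d\xi\le C|y-y'|^{2(\beta'-k)}.
\]
Kolmogorov's criterion for Gaussian processes proves the claim.

Now fix a nonconstant smooth $f$. Since $d\ge2$, a nonempty regular level set contains at least two points. So we can choose an open interval $Y$ of regular values and a closed ball $B\subset f^{-1}(Y)$ such that every level $\{f=y\}$, $y\in Y$, meets $M\setminus B$. Let $g\ne f$ be smooth and equal to $f$ outside $B$. Take it so close to $f$ in $C^1$ that $g(B)\subset Y$ and $g$ has no critical point in $B$.

The distribution functions $\Phi_f$ and $\Phi_g$ of $f_\#\rho$ and $g_\#\rho$ agree outside a compact subset of $Y$. On $Y$, their derivatives are positive and, by the claim, almost surely of class $C^{\beta'}_{\rm loc}$ for all $\beta'<\beta$. Let $T=\Phi_f^{-1}\circ\Phi_g$ on $Y$, and let $T$ be the identity elsewhere. Then $T\circ g\in C^s$ for all $s<\beta+1$, and $(T\circ g)_\#\rho=f_\#\rho$. If $T\circ g=f$, then evaluating outside $B$ shows that $T$ is the identity. This would give $g=f$, so $T\circ g\ne f$.
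\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Work in a coordinate box with coordinates $(t,x)\in\R\times\R^{d-1}$. Let $V(t,x)\in\R^m$ be the vector of densities with respect to $dt\,dx$. Choose $x_0$ to maximize the dimension $k$ of $Z(x)=\operatorname{span}_tV(t,x)$. Choose distinct $t_0,\dots,t_k$ such that $V(t_1,x_0),\dots,V(t_k,x_0)$ is a basis of $Z(x_0)$. By maximality, $V(t_1,x),\dots,V(t_k,x)$ is a basis of $Z(x)$ for all $x$ near $x_0$. In that basis,
\begin{equation}\label{eq:ift}
\sum_{i=0}^k\int_0^{\tau_i}V(t_i+y+z,x)\,dz=0
\end{equation}
is a system of $k$ smooth equations. Its Jacobian in $(\tau_1,\dots,\tau_k)$ at $y=0$, $\tau=0$ is the identity. The implicit function theorem gives $\tau_1,\dots,\tau_k$ as smooth functions of $(y,x,\tau_0)$ near $(0,x_0,0)$, and they vanish when $\tau_0=0$.

Let $\tau_0(y,x)$ be a nonzero bump function, supported near $(0,x_0)$ and small in $C^1$. On disjoint boxes around the points $(t_i,x_0)$, set
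\[
\Theta(t_i+y,x)=(t_i+y+\tau_i(y,x),x).
\]
Extended by the identity, $\Theta$ is a smooth diffeomorphism of $M$. Let $f$ be smooth and equal to $t-t_i$ on the $i$th box, and let $g=f\circ\Theta^{-1}$. Then $g\ne f$. The vector measure $(g_\#\rho_j-f_\#\rho_j)_j$ has density
\[
y\longmapsto\int\sum_{i=0}^k\Big[V(t_i+y+\tau_i,x)(1+\partial_y\tau_i)-V(t_i+y,x)\Big]dx .
\]
The integrand is the total derivative in $y$ of the left side of \eqref{eq:ift}, so it vanishes.
\end{proof}

\subsection{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
Part (i) follows by embedding $M$ in a Euclidean space and taking coordinates.

In (ii), identification gives $y\circ h^j=\tilde y\circ\tilde h^j$ for $0\le j\le k$. So $y=\tilde y$, the two delay maps are the same map $\Psi$, and $\Psi\circ h=\Psi\circ\tilde h$. Injectivity of $\Psi$ gives $h=\tilde h$.

In (iii), suppose that two fields produce the same snapshots. By (i), their flows agree at times $t_1$ and $t_2$. The times at which two flows agree form a closed subgroup of $\R$, which must then be all of $\R$. So the fields are equal.
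\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $Z_n=\sup_{g\in B^s_R}W_1(g_\#\hat\rho_n,g_\#\rho)$. This is the supremum of $\hat\rho_n-\rho$ over the functions $\psi\circ g$, where $g\in B^s_R$ and $\psi$ is $1$-Lipschitz on $[-R,R]$ with $\psi(0)=0$. The Lipschitz class has uniform entropy $O(1/\eta)$ at scale $\eta$. By (F1) and $s>d$, so does the class of compositions. Dudley's entropy bound \cite{vdVW} gives $\mathbb EZ_n\le Cn^{-1/2}$.

Since $\hat\mu_n$ has the same law as $f_\#\hat\rho_n$, we also have $\mathbb EW_1(\hat\mu_n,f_\#\rho)\le Cn^{-1/2}$. The definition of $\hat f_n$ and the triangle inequality give
\[
W_1\big((\hat f_n)_\#\rho,f_\#\rho\big)\le2Z_n+2W_1(\hat\mu_n,f_\#\rho)+n^{-1/2}.
\]
The result follows from \eqref{eq:stab} and Jensen's inequality.
\end{proof}

\section{Conclusion}\label{sec:concl}

Once invertibility is dropped, the possibility of recovering all maps from finitely many pushforward measures depends on smoothness alone. With $d$ derivatives, one generic density determines every map. With fewer, no finite family does. Above $d$ derivatives, a suitable density also gives H\"older stability and polynomial rates from unpaired samples.

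Several questions remain open. Theorem~\ref{thm:random} does not decide the borderline case $s=\alpha+(d+1)/2\ge d$. Theorem~\ref{thm:lip} determines the order $1/s$ of the loss in the stability exponent, but not its constant. The constant $C$ in \eqref{eq:stab} is not explicit and may be very large. Finally, the estimator in Corollary~\ref{cor:stat} solves a nonconvex problem, and we do not know whether it can be computed efficiently.

\end{document}
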